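# Forgetting instead of optimism: the best of both worlds with a plug-in transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Follow-the-Regularized-Leader (FTRL) can learn an episodic Markov Decision Process by treating the empirical transition as the true one. Jin, Huang, and Luo (2021) run FTRL over the empirical transition, but restore exploration with bonuses and upper occupancy bounds. We first show that the plain plug-in method fails: a tuning with $\widetilde O(\sqrt T)$ regret under a known transition suffers $\widetilde\Omega(T^{3/4})$ regret, and the best rate that one tuning can guarantee in both cases is $\widetilde\Theta(T^{2/3})$. We then show that optimism is not needed to repair it. It suffices to multiply the cumulative loss by a suitable scalar after each episode. The resulting algorithm has $\widetilde O(\sqrt T)$ regret for adversarial losses and $O(\log^2T)$ regret for stochastic losses, even with bandit feedback. Under the general self-bounding condition, the polylogarithmic bound holds against the best policy in hindsight, which Jin, Huang, and Luo left open.

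## 1 Introduction

We study online learning over $T$ episodes of a Markov Decision Process (MDP) with a fixed, unknown transition. When the transition is known, FTRL over occupancy measures achieves the *best of both worlds*: $\widetilde O(\sqrt T)$ regret for adversarial losses and polylogarithmic regret for stochastic ones. Jin, Huang, and Luo [2021], henceforth JHL, extended this to unknown transitions. Their loss-shifting argument needs a single transition, so they run FTRL over the empirical one. They remark that this does not explore enough. They therefore subtract a confidence bonus from each loss and, under bandit feedback, compute importance weights by maximizing over a confidence set.

But FTRL already explores through its regularizer. In multi-armed bandits it needs nothing else. What, then, goes wrong when the empirical transition is simply plugged in, and is optimism the only remedy? We give three results.

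1. **The plain plug-in method fails.** Any learner whose policy stays within $R$ of the empirical leader, in cumulative loss, has regret $\widetilde\Omega(T/\sqrt R)$. This holds for $R$ up to about $T^{2/3}$ and is tight throughout that range.
2. **Forgetting repairs it.** We shrink the cumulative loss by a scalar factor after each episode and, as JHL do, reset it when the model is refreshed. This achieves the best of both worlds with no bonus, no optimization over transitions, and no log-barrier. With full information, it amounts to weighting the episodes of an epoch linearly.
3. **The benchmark can be strengthened.** Under their general stochastic condition, JHL bound only the regret against the policy named in that condition, and ask about the best policy in hindsight. Our algorithm has polylogarithmic regret against both.

**Techniques.** JHL observe that adding a function that is constant on the occupancy polytope does not change FTRL. We apply this to the optimality condition of FTRL itself. Up to such a function, the cumulative loss equals the negative gradient of the regularizer. Shrinking the cumulative loss therefore acts as a reward for visiting the pairs that the current policy neglects. In the analysis, this yields a negative Bregman divergence between the comparator and the current iterate *in every episode*. Each error caused by the wrong transition splits into a part that this divergence cancels and a part with a self-bounding property.

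**Related work.** Standard algorithms for adversarial losses and unknown transition optimize over a set of transitions [Rosenberg and Mansour, 2019; C. Jin et al., 2020] or add bonuses to an empirical model [JHL; Schlisselberg et al., 2026]. The minimax rate $\widetilde\Theta(L\sqrt{|S||A|T})$ was recently attained by Li and Tsuchiya [2026], who use a set of transitions and temporal-difference corrections, and by Zhang [2026], who adds a designed bias to an optimistic method. Later best-of-both-worlds algorithms also rely on optimism [Dann et al., 2023; T. Jin et al., 2023; Li et al., 2026]. For corrupted i.i.d. losses, bounds against the best policy in hindsight are known [Dann et al., 2023]. We know of none under the self-bounding condition alone when the transition is unknown.

The closest work without optimism is that of Foster et al. [2021], Levy et al. [2023], and Qian et al. [2024]. They explore a single estimated model through inverse gap weighting or a log-barrier, and obtain $\sqrt T$ regret when losses follow a fixed model. We borrow their use of the Hellinger distance. To our knowledge, no such method was known for adversarial losses.

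The Tsallis regularizer and the self-bounding argument come from Zimmert and Seldin [2021]. Negative regret terms have previously been produced by increasing learning rates [Agarwal et al., 2017; Lee et al., 2020] and by explicit inverse-occupancy bonuses [Dann et al., 2023; T. Jin et al., 2023]. Recency weights serve other purposes in Q-learning [C. Jin et al., 2018] and game solving [Brown and Sandholm, 2019].

## 2 Preliminaries

We use the model of JHL. The states $S$ form layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and the unknown transition $P$ moves from each layer to the next. We write $x=(s,a)$ for a pair with $s\ne s_L$, and $d\le|S||A|$ for the number of pairs. We assume $|A|\ge2$ and $T\ge2$. Note that $L\le d$.

The losses $\ell_t\in[0,1]^d$ are chosen in advance, possibly at random. In episode $t$, the learner runs a policy $\pi_t$ and sees its trajectory. It then observes all of $\ell_t$ (full information) or only the visited entries (bandit feedback). We write $\mathbb E_t$ for expectation given the losses and the first $t-1$ episodes.

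**Occupancy measures.** Let $q^{P,\pi}(x)$ be the probability that $\pi$ visits $x$ under $P$, and let $\Omega(P)$ be the polytope of these vectors. With $q_t=q^{P,\pi_t}$, define
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\langle q_t-q^{P,\pi},\ell_t\rangle .$$
Let $\mathring\pi$ be a deterministic maximizer of $\mathrm{Reg}_T$. For a deterministic $\pi$, let $O_\pi=\{(s,a):a\ne\pi(s)\}$. Writing $q(O)=\sum_{x\in O}q(x)$, the expected number of deviations from $\pi$ is
$$\mathrm{Dev}_T(\pi)=\mathbb E\sum_{t=1}^Tq_t(O_\pi)\le LT .$$

**The two worlds.** In the adversarial world the losses are arbitrary. In the stochastic world there are a deterministic policy $\pi^\star$, gaps $\Delta(x)\ge\Delta_{\min}\in(0,1]$, and a constant $C\ge0$ such that
$$\mathrm{Reg}_T(\pi^\star)\ \ge\ \mathbb E\sum_{t=1}^T\sum_{x\in O_{\pi^\star}}q_t(x)\Delta(x)-C. \tag{1}$$
This includes i.i.d. losses with unique optimal actions, and corrupted versions of them.

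**Empirical transition.** Suppose $x$ was visited $n$ times before episode $t$. Let $m_t(x)$ be the largest power of two not exceeding $n$, or zero if $n=0$. Let $\bar P_t(\cdot|x)$ be the empirical distribution of the first $m_t(x)$ successors of $x$, or uniform on the next layer if $m_t(x)=0$. We write $\widehat q_t=q^{\bar P_t,\pi_t}$ and
$$\iota=\ln(2|S|dT^2),\qquad \rho_t(x)=\min\Big\{1,\frac{3|S|\iota}{m_t(x)}\Big\},\qquad W=100L^2|S|d\iota^2 .$$
An *epoch* is a maximal run of episodes with the same $m_t$. There are at most $K=1+d(1+\log_2T)=O(d\iota)$ epochs.

Regularizers, and sums with $\widehat q_t(x)$ in a denominator, range over the pairs reachable under $\bar P_t$. At unreachable states our algorithms act uniformly.

## 3 Warm-up for Full Information: The Price of Plugging In

*Plug-in FTRL* with regularizers $\phi_t$ plays the policy given by
$$\widehat q_t=\arg\min_{q\in\Omega(\bar P_t)}\Big\langle q,\sum_{\tau<t}\ell_\tau\Big\rangle+\phi_t(q).$$
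Our lower bound uses only one property of this rule. A learner has *slack* $R$ if, on every instance of the given size and in every episode, almost surely
$$\Big\langle\widehat q_t,\sum_{\tau<t}\ell_\tau\Big\rangle\le\min_{q\in\Omega(\bar P_t)}\Big\langle q,\sum_{\tau<t}\ell_\tau\Big\rangle+R .$$
Within this budget, the learner may use its data in any way.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) If $1\le R\le cT^{2/3}/\ln T$, every learner with slack $R$ has $\mathrm{Reg}_T(\mathring\pi)\ge cT/\sqrt{R\ln T}$ on an MDP with $L=2$, $|S|=4$, and $|A|=2$.*

*(b) For $\beta\ge1$, plug-in FTRL with $\phi_t(q)=-\beta\sum_x\ln q(x)$ has slack $\beta d$. On every MDP it ensures $\mathrm{Reg}_T(\mathring\pi)\le\mathrm{poly}(L,|S|,|A|,\iota)\,(\beta+T/\sqrt\beta)$.*

**Corollary 3.2.** *Let $\phi_t=\alpha_t\phi$, where $\phi$ is strictly convex and $\alpha_t>0$ is a fixed sequence with $(t-1)/\alpha_t$ nondecreasing. Suppose this FTRL has regret at most $R$ whenever it is given the true transition. Then its plug-in version has slack $R$.*

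Thus a tuning with $\widetilde O(\sqrt T)$ regret under known transitions has plug-in regret $\widetilde\Omega(T^{3/4})$. For every tuning, one of the two worst-case regrets is $\widetilde\Omega(T^{2/3})$. The choice $\beta=T^{2/3}$ attains this rate.

The lower bound comes from an asymmetry. An error that flatters an action is soon corrected, because the action gets played. An error against the action persists. A learner with slack $R$ samples a trailing action only $\widetilde O(R)$ times, so it may misjudge that action's cumulative loss by about $T/\sqrt R$. When the action takes the lead, the learner can be that many episodes late, but it cannot be comparably early.

## 4 Main Algorithms and Results

**A scalar in place of the bonus.** Algorithm 1 is plug-in FTRL with the Tsallis entropy and a forgetting rate $\gamma_t$.

> **Algorithm 1: Plug-in FTRL with forgetting**
>
> For $t=1,\dots,T$:
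>
> 1. Let $j\ge1$ be the position of $t$ in its epoch, and set $\alpha_t=\lambda\sqrt j$. If $j=1$, reset $\Lambda_t=0$.
> 2. Compute $\widehat q_t=\arg\min_{q\in\Omega(\bar P_t)}\ \langle q,\Lambda_t\rangle-2\alpha_t\sum_x\sqrt{q(x)}$.
> 3. Run $\pi_t(a|s)\propto\widehat q_t(s,a)$ and form $\widehat\ell_t$.
> 4. Set $\Lambda_{t+1}=(1-\gamma_t)\Lambda_t+\widehat\ell_t$.

The slope of the square root is infinite at zero, so $\widehat q_t$ is positive on every reachable pair. First-order optimality then says that $\langle q,\Lambda_t-\alpha_t/\sqrt{\widehat q_t}\rangle$ is constant over $q\in\Omega(\bar P_t)$. Step 4 consequently has the same effect as keeping all of $\Lambda_t$ and adding the loss
$$\widehat\ell_t(x)-\frac{\gamma_t\alpha_t}{\sqrt{\widehat q_t(x)}} .$$
The algorithm chooses only how much to forget. The regularizer decides where the resulting exploration goes.

**Forgetting rates.** Define the scalar
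$$\sigma_t^2=2L^2\langle\widehat q_t,\rho_t\rangle+L^3/j ,$$
which satisfies $L^{3/2}/\sqrt j\le\sigma_t\le\sqrt3L^{3/2}$. We use the following parameters.

| Feedback | $\widehat\ell_t(x)$ | $\gamma_t$ | $\lambda$ |
|---|---|---|---|
| Full information | $\ell_t(x)$ | $1/(j+1)$ | $64L\sqrt W$ |
| Bandit | $\dfrac{\ell_t(x)\,\mathbb I\{x\text{ visited}\}}{\max\{\widehat q_t(x),\sigma_t^2\}}$ | $5\sigma_t/\alpha_t$ | $20L^{3/2}$ |

In both cases $\gamma_t\le1/2$. With full information, the $i$-th loss of an epoch has weight $(i+1)/j$ at position $j$, and visit counts serve only to build and refresh the model.

With bandit feedback, counts also enter through $\sigma_t$. The importance weights are truncated at a level common to all pairs, in the spirit of implicit exploration [Neu, 2015]. Unlike an upper occupancy bound, this truncation does not prevent the estimator from overestimating losses.

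### 4.1 Main Best-of-both-worlds Results

**Theorem 4.1.** *Let $M=L^5|S|^3|A|^2\iota^2$ for the bandit version of Algorithm 1, and $M=L^5|S|^4|A|^3\iota^4$ for the full-information version. The algorithm always ensures*
$$\mathrm{Reg}_T(\mathring\pi)=O\big(\sqrt{MLT}\big).$$
*Under Condition (1), it also ensures*
$$\mathrm{Reg}_T(\pi^\star)=O\big(U+\sqrt{UC}\big),\qquad \mathrm{Reg}_T(\mathring\pi)=O\big(U'+\sqrt{U'C}\big),$$
*where $U=M/\Delta_{\min}$ and $U'=L^3|S||A|\,U$. The last bound holds even if the left side of (1) is replaced by the larger quantity $\mathrm{Reg}_T(\mathring\pi)$.*

JHL handle this weaker condition only for known transitions. The bandit version can also be run under full information. The larger $M$ of the other version pays for its fixed forgetting schedule.

Our dependence on $L$, $|S|$, and $|A|$ is worse than that of the best optimistic algorithms. The gains are the removal of optimism and the stronger benchmark.

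## 5 Analysis Sketch

Fix a deterministic comparator $\pi$, and let $u_t=q^{\bar P_t,\pi}$, which is constant within an epoch. Let $V_t$ and $A_t=Q_t-V_t$ be the value and advantage functions of $\pi$ under $(P,\ell_t)$. Set
$$e_t(x)=\sum_{s'}\big(\bar P_t(s'|x)-P(s'|x)\big)V_t(s').$$
Telescoping $V_t$ along a trajectory gives $\langle q_t-q^{P,\pi},\ell_t\rangle=\langle q_t,A_t\rangle$. It also gives $\langle q,\ell_t\rangle=V_t(s_0)+\langle q,A_t+e_t\rangle$ for every $q\in\Omega(\bar P_t)$. Since $\langle u_t,A_t\rangle=0$, the regret of episode $t$ equals
$$\underbrace{\langle q_t-\widehat q_t,A_t\rangle}_{\text{OccDiff}_t}
+\underbrace{\langle u_t-\widehat q_t,e_t\rangle}_{\text{Err}_t}
+\underbrace{\langle u_t-\widehat q_t,\mathbb E_t\widehat\ell_t-\ell_t\rangle}_{\text{Bias}_t}
+\mathbb E_t\langle\widehat q_t-u_t,\widehat\ell_t\rangle. \tag{2}$$

The middle terms weight estimation errors by the comparator's occupancy. They can be large precisely where the learner does not go, and optimism is normally used to control their sign. We cancel them using the last term. Define
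$$D(q,q')=\sum_x\frac{(\sqrt{q(x)}-\sqrt{q'(x)})^2}{\sqrt{q'(x)}},\qquad D_t=D(u_t,\widehat q_t),\qquad\delta_t=\|u_t-\widehat q_t\|_1 .$$
Here $D$ is the Bregman divergence of $-2\sum_x\sqrt{q(x)}$. Also let
$$\mathrm{Stab}_t=\max_{q\in\Omega(\bar P_t)}\Big\{\langle\widehat q_t-q,\widehat\ell_t\rangle-\frac{\alpha_t}2D(q,\widehat q_t)\Big\}\ge0 .$$

**Lemma 5.1 (Forgetting).** *Index the first $J$ episodes of an epoch by $j$, and write $u$ for their common $u_t$. Then*
$$\sum_{j\le J}\langle\widehat q_j-u,\widehat\ell_j\rangle\le L+2\lambda\sqrt{Ld}+\sum_{j\le J}\big(\mathrm{Stab}_j-\gamma_j\alpha_jD_j\big)+2\sum_{j<J}(\alpha_{j+1}-\alpha_j+\gamma_j\alpha_j)\sqrt{d\delta_{j+1}} .$$

With bandit feedback, we show that
$$\text{Err}_t+\text{Bias}_t\le4\sigma_tD_t+8\sigma_t\sqrt{\delta_t}+d\sigma_t^2 .$$
Since $\gamma_t\alpha_t=5\sigma_t$, the first term cancels and leaves $-\sigma_tD_t$. With full information, the cancellation holds only after summing over an epoch.

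The leftover negative term gives the stronger benchmark. If the learner rarely deviates from some policy, then any comparator far from that policy has a very large $D_t$. We obtain the following bounds.

**Proposition 5.2.** *Let $M'=L^3|S||A|M$. For every deterministic policy $\pi^\circ$,*
$$\mathrm{Reg}_T(\pi^\circ)=O\Big(\sqrt{M\,\mathrm{Dev}_T(\pi^\circ)}+M\Big),\qquad
\mathrm{Reg}_T(\mathring\pi)=O\Big(\sqrt{M'\,\mathrm{Dev}_T(\pi^\circ)}+M'\Big).$$

*Proof of Theorem 4.1.* Apply the first bound with $\pi^\circ=\mathring\pi$. Both $\mathrm{Dev}_T$ and the regret are at most $LT$, so the regret is $O(\sqrt{MLT})$.

Under (1), $\mathrm{Dev}_T(\pi^\star)\le(r+C)/\Delta_{\min}$ with $r=\mathrm{Reg}_T(\pi^\star)$. Hence $r\le O(\sqrt{U(r+C)}+U)$, which gives $r\le O(U+\sqrt{UC})$. The same argument with $r=\mathrm{Reg}_T(\mathring\pi)$ and the second bound proves the rest. ∎

## 6 Conclusions

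Plugging the empirical transition into FTRL raises its best rate from $\sqrt T$ to $T^{2/3}$. Scalar forgetting restores $\sqrt T$ and also gives polylogarithmic regret in the stochastic world.

Three questions remain. Our lower bound does not cover learners that reset at each epoch, and we do not know whether resets alone suffice. We also do not know whether a fixed forgetting schedule works with bandit feedback, or whether forgetting can attain the minimax dependence on $L$, $|S|$, and $|A|$.

---

**Conventions for the appendices.** We regard the successors of each pair as an i.i.d. sequence drawn in advance. Write $H^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$ for nonnegative vectors. Episode $t$ is *accurate* if $H^2(\bar P_t(\cdot|x),P(\cdot|x))\le2\rho_t(x)$ for every $x$.

Let $T_0$ be the largest $t\le T$ such that episodes $1,\dots,t$ are accurate and $\sum_{\tau\le t}\langle\widehat q_\tau,\rho_\tau\rangle\le W$. The event $\{t\le T_0\}$ is determined before the trajectory of episode $t$. Lemma C.2 gives $\Pr[T_0<T]\le2/T$.

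## A Plug-in FTRL without Forgetting

### A.1 Proof of Theorem 3.1(a)

A small $c$ forces $T$ to be large. We may take $T$ even, by padding with a zero loss.

**The instance.** The middle layer is $\{s_+,s_-\}$. From $s_0$, action 1 leads to $s_+$. Action 2 leads to $s_+$ with probability $p\in[1/4,3/8]$, and otherwise to $s_-$. The losses do not depend on $p$:
$$\ell_t(s_+,\cdot)=1,\qquad\ell_t(s_-,\cdot)=0,\qquad\ell_t(s_0,2)=1,\qquad\ell_t(s_0,1)=\mathbb I\{t>T/2\}.$$
Action 2 costs $p-\mathbb I\{t>T/2\}$ more than action 1 in expectation. It therefore takes the lead at time
$$t_p=\frac{T}{2(1-p)}\in[2T/3,\,4T/5].$$
Let $N(t)$ count the plays of action 2 at $s_0$ up to time $t$. Comparing with the policy that always plays action 2,
$$\mathrm{Reg}_T(\mathring\pi)\ge T/2-pT-(1-p)\,\mathbb E_pN(T)=(1-p)\big(T-t_p-\mathbb E_pN(T)\big). \tag{3}$$

**The learner is not early.** We claim that for $\xi\in(0,1/2]$,
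$$\mathbb E_pN(t_p-\xi T)\le1+32R\ln T+16/\xi^2. \tag{4}$$
For $2\le t\le t_p-\xi T$, the true cumulative gap $G_t=(t-1)p-(t-1-T/2)_+$ satisfies
$$G_t\ge\tfrac14\min\{t-1,\ t_p-t+1\},\qquad G_t\ge(t-1)\xi/2 .$$
Let $\bar p_t=\bar P_t(s_+|s_0,2)$. The model never overestimates the loss of action 1, so the empirical cumulative gap is at least $G_t+(t-1)(\bar p_t-p)$.

If $\bar p_t\ge p-\xi/4$, this gap is at least $G_t/2$, and slack $R$ forces $\pi_t(2|s_0)\le2R/G_t$. These probabilities sum to at most $16R(1+\ln T)\le32R\ln T$.

It remains to count plays made while $\bar p_t<p-\xi/4$. After $n\ge1$ plays, $\bar p_t$ averages a fixed number of samples, at least $n/2$. By Hoeffding's inequality, play number $n+1$ is of this kind with probability at most $e^{-n\xi^2/16}$. Summing over $n$ and adding the first play proves (4).

**The learner is sometimes late.** Take $p=1/4$ and $\varepsilon=1/(15\sqrt{R\ln T})$. Define $p'$ by $t_{p'}=t_p+2\varepsilon T$. Then $p'\le3/8$ and $p'-p\le9\varepsilon/4$. Let $n_0=34/\varepsilon^2$ and
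$$\mathcal E=\{N(t_p+\varepsilon T)\le n_0\}.$$
Apply (4) to $p'$ with $\xi=\varepsilon$. Its right side is at most $17/\varepsilon^2$, so Markov's inequality gives $\Pr_{p'}[\mathcal E]\ge1/2$.

The event $\mathcal E$ is determined by the first $\lfloor n_0\rfloor$ successors of $(s_0,2)$, together with randomness whose law does not depend on $p$. Data processing for the KL divergence gives
$$\frac12\ln\frac1{\Pr_p[\mathcal E]}-\ln2\le n_0\frac{(p'-p)^2}{p(1-p)}=O(1).$$
Hence $\Pr_p[\mathcal E]\ge c_0$ for an absolute constant $c_0>0$.

**Conclusion.** Checking $\mathcal E$ and its complement separately,
$$N(T)\le T-t_p+1+N(t_p-T^{2/3})+T^{2/3}+n_0-\varepsilon T\,\mathbb I\{\mathcal E\}.$$
Now (3), together with (4) at $\xi=T^{-1/3}$, gives
$$\mathrm{Reg}_T(\mathring\pi)\ge\tfrac34c_0\varepsilon T-O(R\ln T+T^{2/3}).$$
If $R\ln T\le cT^{2/3}$, then $\varepsilon T\ge T^{2/3}/(15\sqrt c)$. For small $c$, the first term is at least twice the second. ∎

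### A.2 Proof of Theorem 3.1(b)

Here $\Lambda_t=\sum_{\tau<t}\ell_\tau$. For $u\in\Omega(\bar P_t)$, first-order optimality gives
$$\langle\widehat q_t-u,\Lambda_t\rangle\le\beta d-\beta\sum_x\frac{u(x)}{\widehat q_t(x)} .$$
This proves the slack bound. The left side is at least $-Lt$, so also $u\le(d+Lt/\beta)\,\widehat q_t$ coordinatewise.

**Uniform accuracy.** Assume $T_0=T$, since the complement costs at most $2L$ in expectation. For each $t$, some $\tau\le t$ has $\langle\widehat q_\tau,\rho_\tau\rangle\le W/t$. As $\rho_t\le\rho_\tau$, Lemma C.1 shows that every policy $\pi$ satisfies
$$\langle q^{P,\pi},\rho_t\rangle\le6L^2\langle q^{\bar P_\tau,\pi},\rho_\tau\rangle\le6L^2W(d/t+L/\beta).$$
Occupancy measures satisfy $\|q-q'\|_1\le2\sqrt L\,H(q,q')$ by Cauchy–Schwarz. Applying Lemma C.1 again,
$$t\,\|q^{P,\pi}-q^{\bar P_t,\pi}\|_1\le E:=\sqrt{48L^5W(dT+LT^2/\beta)}. \tag{5}$$

**One epoch.** Consider an epoch $t_1,\dots,t_2$ with model $\bar P$, and let
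$$\Phi(\Lambda)=\min_{q\in\Omega(\bar P)}\Big\{\langle q,\Lambda\rangle-\beta\sum_x\ln q(x)\Big\}.$$
The regularizer is $\beta$-strongly convex in the Euclidean norm, so
$$\langle\widehat q_t,\ell_t\rangle\le\Phi(\Lambda_{t+1})-\Phi(\Lambda_t)+d/(2\beta).$$
Sum over the epoch. Bound $\Phi(\Lambda_{t_2+1})$ by the objective at $(1-1/T)v+\widehat q_{t_1}/T$, where $v$ minimizes $\langle q,\Lambda_{t_2+1}\rangle$ over $\Omega(\bar P)$. This gives
$$\sum_{t=t_1}^{t_2}\Big(\langle\widehat q_t,\ell_t\rangle-\frac d{2\beta}\Big)\le\min_{\Omega(\bar P)}\langle q,\Lambda_{t_2+1}\rangle-\min_{\Omega(\bar P)}\langle q,\Lambda_{t_1}\rangle+L+\beta d\ln T .$$
By (5) at $t_2$, replacing $\bar P$ by $P$ in the sum and in both minima costs at most $3E$. The minima then telescope across epochs. The regret is at most
$$K(3E+L+\beta d\ln T)+dT/(2\beta)+2L .$$
The claim follows because $\sqrt T\le\beta+T/\sqrt\beta$. ∎

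### A.3 Proof of Corollary 3.2

Fix $t\ge2$ and a realization of $\bar P_t$ and $\ell=\frac1{t-1}\sum_{\tau<t}\ell_\tau$. Run FTRL with known transition $\bar P_t$ on the constant loss $\ell$. Its $\tau$-th iterate minimizes $\frac{\tau-1}{\alpha_\tau}\langle q,\ell\rangle+\phi(q)$, and its $t$-th iterate is $\widehat q_t$.

Increasing the coefficient of $\langle q,\ell\rangle$ cannot increase the value of $\langle q,\ell\rangle$ at the minimizer. Each of the first $t$ iterates is therefore at least as suboptimal as $\widehat q_t$, and later iterates add nonnegative regret. Thus $t\,(\langle\widehat q_t,\ell\rangle-\min_q\langle q,\ell\rangle)\le R$. ∎

## B Best of Both Worlds with Forgetting

For $t\le T_0$, Lemma C.1 and the definition of $T_0$ give
$$H(q_t,\widehat q_t)\le\sigma_t,\qquad\sum_{t\le T_0}\sigma_t^2\le2L^2W+L^3K\iota=O(L^2W). \tag{6}$$
Set $\nu_t=\sigma_t$ with bandit feedback and $\nu_t=\lambda/(4\sqrt j)$ with full information. In both cases, the parameters satisfy
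$$\alpha_{j+1}-\alpha_j+\gamma_j\alpha_j\le15\nu_j,\qquad L^2/\alpha_j\le\nu_j \tag{7}$$
within each epoch.

### B.1 Proof of Lemma 5.1

Define
$$\psi(q)=2\sum_x\big(\sqrt{u(x)}-\sqrt{q(x)}\big),\qquad F_j(q)=\langle q-u,\Lambda_j\rangle+\alpha_j\psi(q).$$
Then $\widehat q_j$ minimizes $F_j$. Writing $\Psi_j=F_j(\widehat q_j)$, optimality gives $F_j(q)\ge\Psi_j+\alpha_jD(q,\widehat q_j)$ for all feasible $q$. Since $F_j(u)=0$,
$$\Psi_j\le-\alpha_jD_j\le0. \tag{8}$$

Let $b_j=\alpha_{j+1}-\alpha_j+\gamma_j\alpha_j$. Step 4 of the algorithm says that
$$F_{j+1}(q)=(1-\gamma_j)F_j(q)+\langle q-u,\widehat\ell_j\rangle+b_j\psi(q).$$
Evaluate this at $\widehat q_{j+1}$, and use $1-\gamma_j\ge1/2$ and $|\psi(q)|\le2\sqrt{d\|q-u\|_1}$. For $j<J$, we get
$$\langle\widehat q_j-u,\widehat\ell_j\rangle\le\Psi_{j+1}-\Psi_j+\gamma_j\Psi_j+\mathrm{Stab}_j+2b_j\sqrt{d\delta_{j+1}} .$$
Sum over $j<J$. Since $\Lambda_1=0$, we have $-\Psi_1\le2\lambda\sqrt{Ld}$. By (8), $\Psi_J\le\gamma_J\Psi_J$. The last episode contributes at most $\langle\widehat q_J,\widehat\ell_J\rangle\le L$. Applying (8) to each $\gamma_j\Psi_j$ finishes the proof. ∎

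### B.2 The Stability Term

The next lemma adapts JHL's loss-shifting calculation. Truncation takes over the role of their log-barrier.

**Lemma B.1.** *For $t\le T_0$ and every deterministic $\pi^\circ$, we have $\mathbb E_t\,\mathrm{Stab}_t\le64\nu_t\sqrt{d\,\widehat q_t(O_{\pi^\circ})}$.*

*Proof.* Drop the index $t$ except on $\pi_t$. Let $\widehat q(y|x)$ and $\widehat q(y|s)$ be the probabilities of visiting the pair $y$ under $(\bar P,\pi_t)$, starting from $x=(s,a)$ and from $s$ respectively. The advantage function of $\pi_t$ for the loss $\widehat\ell$ is
$$g(x)=\sum_y\kappa_x(y)\widehat\ell(y),\qquad\kappa_x(y)=\widehat q(y|x)-\widehat q(y|s).$$
By telescoping, $\langle q,g-\widehat\ell\rangle$ is constant on $\Omega(\bar P)$. We may therefore replace $\widehat\ell$ by $g$ in $\mathrm{Stab}$.

Both conditional probabilities lie between $0$ and $\min\{1,\widehat q(y)/\widehat q(x)\}$. Also, $\widehat q(\cdot|s)$ is a mixture that puts weight $\pi_t(a|s)$ on $\widehat q(\cdot|x)$. Hence
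$$|\kappa_x(y)|\le\min\{1,\widehat q(y)/\widehat q(x)\},\qquad\sum_y|\kappa_x(y)|\le2L(1-\pi_t(a|s)).$$
We claim that
$$|g(x)|\sqrt{\widehat q(x)}\le\frac\alpha4,\qquad\mathbb E_t\,g(x)^2\le\frac{8L^2(1-\pi_t(a|s))}{\widehat q(x)}. \tag{9}$$
With full information, both follow from $|g(x)|\le2L(1-\pi_t(a|s))$.

With bandit feedback, at most $L$ entries of $\widehat\ell$ are nonzero. Thus
$$|g(x)|\le L\min\{\sigma^{-2},1/\widehat q(x)\}\le\frac{L}{\sigma\sqrt{\widehat q(x)}},$$
and $\alpha\sigma\ge4L$ gives the first claim. By (6), $q_t(y)\le4\max\{\widehat q(y),\sigma^2\}$, so $\mathbb E_t\widehat\ell(y)^2\le4/\widehat q(y)$. Cauchy–Schwarz then gives the second claim:
$$\mathbb E_t\,g(x)^2\le4L\sum_y\frac{\kappa_x(y)^2}{\widehat q(y)}\le\frac{4L}{\widehat q(x)}\sum_y|\kappa_x(y)| .$$

Now fix a feasible $q$ and a coordinate, and let $z=|\sqrt q-\sqrt{\widehat q}|$ there. By (9), this coordinate contributes at most
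$$|g|\big(z^2+2z\sqrt{\widehat q}\big)-\frac{\alpha z^2}{2\sqrt{\widehat q}}\le2|g|z\sqrt{\widehat q}-\frac{\alpha z^2}{4\sqrt{\widehat q}}\le\frac{4g^2\widehat q^{3/2}}\alpha .$$
Therefore
$$\mathbb E_t\,\mathrm{Stab}\le\frac{32L^2}\alpha\sum_{s,a}\sqrt{\widehat q(s,a)}\,(1-\pi_t(a|s)).$$
At each state, the term with $a=\pi^\circ(s)$ is at most $\sum_{a'\ne\pi^\circ(s)}\sqrt{\widehat q(s,a')}$. The whole sum is thus at most $2\sqrt{d\,\widehat q(O_{\pi^\circ})}$. Conclude with (7). ∎

### B.3 The Errors Caused by the Transition

**Lemma B.2.** *Summing over the episodes $t\le T_0$ of any one epoch,*
$$\sum_t\big(\mathrm{OccDiff}_t+\mathrm{Err}_t+\mathrm{Bias}_t-\gamma_t\alpha_tD_t\big)\le\sum_t\Big(2L\sigma_t\sqrt{\widehat q_t(O_\pi)}+8\sigma_t\sqrt{\delta_t}+2d\sigma_t^2-\nu_tD_t\Big).$$

*Proof.* Define, coordinatewise, $k_t=|\sqrt{q_t}-\sqrt{\widehat q_t}|$ and $h_t=(\sqrt u-\sqrt{\widehat q_t})^2$. Then $\|k_t\|_2\le\sigma_t$ and $\|h_t\|_1\le\delta_t$. Moreover,
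$$|q_t-\widehat q_t|\le k_t^2+2k_t\sqrt{\widehat q_t},\qquad|u-\widehat q_t|\le h_t+2\sqrt{h_t\widehat q_t}.$$
The advantage $A_t$ is supported on $O_\pi$ and bounded by $L$ in absolute value, so
$$\mathrm{OccDiff}_t\le L\sigma_t^2+2L\sigma_t\sqrt{\widehat q_t(O_\pi)} .$$

For any $f$ with $\langle\widehat q_t,f^2\rangle\le b^2$, Cauchy–Schwarz and $|f|\le b/\sqrt{\widehat q_t}$ give
$$\langle u-\widehat q_t,f\rangle\le\langle h_t,|f|\rangle+2b\sqrt{\delta_t}\le bD_t+2b\sqrt{\delta_t}. \tag{10}$$
Total variation distance is at most $H$, and $V_t\in[0,L]$. Accuracy therefore implies $|e_t(x)|\le\epsilon(x):=L\sqrt{2\rho_t(x)}$. The vector $\epsilon$ is constant in the epoch, and $\langle\widehat q_t,\epsilon^2\rangle\le\sigma_t^2$.

**Bandit feedback.** Let $\mu_t=\max\{\widehat q_t,\sigma_t^2\}$. Then
$$\mathbb E_t\widehat\ell_t-\ell_t=\ell_t\,\frac{q_t-\widehat q_t}{\mu_t}-\ell_t\,\frac{\mu_t-\widehat q_t}{\mu_t}.$$
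The second part contributes at most $\sum_x\widehat q_t(x)\,\mathbb I\{\widehat q_t(x)<\sigma_t^2\}\le d\sigma_t^2$ to $\mathrm{Bias}_t$. The first part has absolute value at most $3k_t/\sqrt{\widehat q_t}$, so (10) applies with $b=3\sigma_t$. Applying (10) also to $e_t$, with $b=\sigma_t$, gives
$$\mathrm{Err}_t+\mathrm{Bias}_t\le4\sigma_tD_t+8\sigma_t\sqrt{\delta_t}+d\sigma_t^2 .$$
The lemma follows since $\gamma_t\alpha_t=5\sigma_t$.

**Full information.** Here $\mathrm{Bias}_t=0$ and $\gamma_t\alpha_t\ge2\nu_t$. Index the episodes by $j\le J$. By the first inequality in (10), it suffices to prove
$$\sum_j\langle h_j,\epsilon\rangle\le\sum_j\big(\nu_jD_j+\sigma_j\sqrt{\delta_j}\big). \tag{11}$$
Fix a reachable pair $x$, and suppress it from the notation. Let
$$I=\{j:\widehat q_j\le u/4\},\qquad I'=\{j:\widehat q_j\le4L^2W/(\epsilon^2J)\}.$$
For $j\notin I$ we have $h_j\le\widehat q_j$, so $h_j\epsilon\le\epsilon\sqrt{h_j\widehat q_j}$. Summed over pairs, these terms contribute at most $\sigma_j\sqrt{\delta_j}$.

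For $j\in I$ we have $u/4\le h_j\le u$. The definition of $T_0$ gives $\epsilon^2\sum_j\widehat q_j\le2L^2W$, so $|I'|\ge J/2$. Both $I$ and $I'$ are sublevel sets of the same sequence, so one contains the other. Hence $|I\cap I'|\ge|I|/2$.

Since $\nu_j=16L\sqrt{W/j}$, each $j\in I\cap I'$ satisfies
$$\frac{\nu_jh_j}{\sqrt{\widehat q_j}}\ge16L\sqrt W\cdot\frac u4\cdot\frac{\epsilon}{2L\sqrt W}=2u\epsilon .$$
Thus $\sum_{j\in I}h_j\epsilon\le|I|u\epsilon\le\sum_j\nu_jh_j/\sqrt{\widehat q_j}$. Summing over pairs proves (11). ∎

### B.4 Proof of Proposition 5.2

Let $c_t=\widehat q_t(O_{\pi^\circ})$ and $y_t=u_t(O_{\pi^\circ})$. Note that $c_t>0$, and that $y_t$ is constant in each epoch. Coupling a policy with $\pi^\circ$ until its first deviation shows that
$$\|q-q^{\bar P_t,\pi^\circ}\|_1\le2L\,q(O_{\pi^\circ})\qquad\text{for all }q\in\Omega(\bar P_t).$$
Consequently $\delta_t\le2L(c_t+y_t)$.

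All sums below are over $t\le T_0$, and we set $c_{T_0+1}=0$. By (6) and $\sum_t1/j\le K\iota$, we have $\sum_t(\nu_t^2+\sigma_t^2)\le Z$ for a deterministic $Z$. We can take $Z=\Theta(L^2W)$ with bandit feedback and $Z=\Theta(L^2Wd\iota^2)$ with full information. In both cases $LdZ=O(M)$.

Episodes after $T_0$ cost at most $2L$ in expectation. Since $\{t\le T_0\}$ is determined before episode $t$, we may insert or remove $\mathbb E_t$ inside expected sums. Combine (2), (7), and Lemmas 5.1, B.1, and B.2. The terms $2d\sigma_t^2$ and the per-epoch constants total $O(M)$. We obtain
$$\mathrm{Reg}_T(\pi)\le O(M)+\mathbb E\sum_t\Big[O\Big((\nu_t+\sigma_t)\sqrt{Ld(c_t+c_{t+1}+y_t)}+L\sigma_t\sqrt{\widehat q_t(O_\pi)}\Big)-\nu_tD_t\Big]. \tag{12}$$
By (6), $c_t\le2q_t(O_{\pi^\circ})+2\sigma_t^2$. Cauchy–Schwarz and Jensen's inequality then give
$$\mathbb E\sum_t(\nu_t+\sigma_t)\sqrt{c_t+c_{t+1}}=O\Big(\sqrt{Z\,\mathrm{Dev}_T(\pi^\circ)}+Z\Big). \tag{13}$$

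**The comparator $\pi=\pi^\circ$.** Here $y_t=0$ and $\widehat q_t(O_\pi)=c_t$. Drop the negative term in (12), use $L\le\sqrt{Ld}$, and apply (13). This proves the first bound.

**The comparator $\pi=\mathring\pi$.** Since $u_t$ vanishes on $O_\pi$, we have $\widehat q_t(O_\pi)\le\delta_t$. The positive part of each summand in (12) is therefore at most
$$O(L\sqrt d)\,(\nu_t+\sigma_t)\big(\sqrt{c_t+c_{t+1}}+\sqrt{y_t}\big).$$

Within each epoch, $\sum\sigma_t=O(\sum\nu_t)$. This is immediate with bandit feedback. With full information, (6) gives $\sum_{j\le J}\sigma_j=O(\lambda\sqrt J)$, while $\sum_{j\le J}\nu_j\ge\lambda\sqrt J/4$. As $y_t$ is constant in the epoch, the terms involving $y_t$ total at most $B\sum_t\nu_t\sqrt{y_t}$ for some $B=O(L\sqrt d)$.

For $x\in O_{\pi^\circ}$ we have $\widehat q_t(x)\le c_t$. Restricting $D_t$ to these pairs and using the triangle inequality for the Euclidean norm gives
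$$D_t\ge\frac{(\sqrt{y_t}-\sqrt{c_t})^2}{\sqrt{c_t}} .$$
Maximizing a quadratic in $\sqrt{y_t}$ now yields
$$B\sqrt{y_t}-D_t\le(B+B^2/4)\sqrt{c_t}.$$
The right side no longer depends on the comparator. Hence (12) is at most $O(M)$ plus $O(L^2d)$ times the left side of (13). Since $L^4d^2Z=O(M')$, the second bound follows. ∎

## C Supplementary Lemmas

**Lemma C.1.** *Suppose episode $t$ is accurate. For any policy $\pi$, let $q=q^{P,\pi}$ and $q'=q^{\bar P_t,\pi}$. Then*
$$H^2(q,q')\le2L^2\langle q,\rho_t\rangle,\qquad\langle q',\rho_t\rangle\le6L^2\langle q,\rho_t\rangle .$$
*Both inequalities also hold with $q$ and $q'$ exchanged.*

*Proof.* Let $\mathbb P_k$ be the law of the trajectory of $\pi$ when the first $k$ transitions follow $P$ and the rest follow $\bar P_t$. Consecutive laws differ in one kernel, so
$$H^2(\mathbb P_k,\mathbb P_{k+1})=\sum_{x\in S_k\times A}q(x)\,H^2\big(P(\cdot|x),\bar P_t(\cdot|x)\big).$$
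The triangle and Cauchy–Schwarz inequalities give $H^2(\mathbb P_0,\mathbb P_L)\le2L\langle q,\rho_t\rangle$. Passing to the marginal of one layer cannot increase $H$. Summing over the $L$ layers proves the first inequality.

The second follows from $q'\le2q+2(\sqrt q-\sqrt{q'})^2$ and $\rho_t\le1$. The argument is symmetric in $P$ and $\bar P_t$. ∎

**Lemma C.2.** *For every learner, $\Pr[T_0<T]\le2/T$.*

*Proof.* Let $p=P(s'|x)$, and let $\bar p$ be its estimate from the first $m$ successors. By Bernstein's inequality and a union bound, with probability at least $1-1/T$,
$$|\bar p-p|\le\sqrt{2p\iota/m}+\iota/m\qquad\text{for all }x,\ s',\text{ and }1\le m\le T .$$
This implies $(\sqrt{\bar p}-\sqrt p)^2\le6\iota/m$. Indeed, use $|\sqrt{\bar p}-\sqrt p|\le|\bar p-p|/\sqrt p$ when $p\ge\iota/m$, and $(\sqrt{\bar p}-\sqrt p)^2\le|\bar p-p|$ otherwise. Summing over $s'$, and recalling that $H^2\le2$ for distributions, shows that every episode is accurate.

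Next, let $Y_t\in[0,L]$ be the sum of $\rho_t$ along trajectory $t$, so that $\mathbb E_tY_t=\langle q_t,\rho_t\rangle$. After $n\ge1$ visits to $x$, we have $\rho_t(x)\le6|S|\iota/n$. Hence $\sum_tY_t\le7|S|d\iota^2$ always.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\big(\sum_t(\mathbb E_tY_t/2-Y_t)/L\big)$ has mean at most one. So, with probability at least $1-1/T$,
$$\sum_t\langle q_t,\rho_t\rangle\le2\sum_tY_t+2L\ln T\le16|S|d\iota^2 .$$
On the intersection of the two events, Lemma C.1 gives $\sum_t\langle\widehat q_t,\rho_t\rangle\le96L^2|S|d\iota^2\le W$. ∎
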